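# Semi-Random Noisy and One-Bit Matrix Completion Without Duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao, Chen and Cheng (2026) showed that, after spectral reweighting, every local minimum of a constrained non-convex objective approximately solves matrix completion in the semi-random model. Their theorem covers a class of losses that includes noisy and one-bit observations, and its proof is a reduction to the primal-dual landscape theorem of Zhang et al. (2018).

We give a direct, elementary proof. We project the local minimum onto the convex hull of the ground-truth factors and test optimality along three explicit feasible paths. No Lagrange multipliers, restricted strong convexity or earlier landscape theorem are needed. The proof covers the whole parameter range of the original theorem and gives a smaller noise term.

## 1 INTRODUCTION

Matrix completion asks for an estimate of a rank-$r$ matrix $M^\star\in\mathbb R^{d_1\times d_2}$ from measurements $M_{ij}$ of the entries in a set $\Omega$. In the *semi-random model* of Cheng and Ge (2018), $\Omega$ is a random sample of rate $p$ that an adversary has enlarged. Each measurement contributes a loss $\mathcal F_{ij}$. There are two main examples.

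**Noisy Matrix Completion.** Here $M_{ij}=M^\star_{ij}+\xi_{ij}$ with independent centered noise $\xi_{ij}$, and $\mathcal F_{ij}(x)=\frac12(x-M_{ij})^2$.

**One-Bit Matrix Completion.** Here $M_{ij}$ is only the sign of $M^\star_{ij}+\xi_{ij}$, and $\mathcal F_{ij}$ is a scaled negative log-likelihood (Davenport et al., 2014).

Gao, Chen and Cheng (2026), henceforth GCC, compute weights $W_{ij}\ge0$ on $\Omega$ and minimize

$$
G(Z)=\mathcal F_W(UV^\top)+\frac\gamma4\|U^\top U-V^\top V\|_F^2,
\qquad \mathcal F_W(P)=\sum_{(i,j)\in\Omega}W_{ij}\mathcal F_{ij}(P_{ij}),
\tag{1}
$$

over a set $\mathcal C$ of factors $Z=\binom UV$ with bounded rows. Their main result (GCC, Theorem 3) bounds the error of every local minimum. They establish weighted regularity conditions and leave the analysis of local minima to Theorem 3.8 of Zhang et al. (2018), which rests on Lagrangian duality. We ask:

*Can the error bound be read off directly from the definition of a local minimum?*

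### 1.1 Our Contributions

We show that it can. Let $d=\max(d_1,d_2)$.

**Theorem 1 (Informal, see Theorem 3).** *Let $M^\star$ be $\beta$-incoherent with top singular value $\sigma_1$, and let the entrywise noise have size $\nu/d$. For weights of spectral accuracy $\epsilon=\Theta(\sqrt{\log d/(pd)})$, with high probability every local minimum of (1) on $\mathcal C$ satisfies*

$$\|UV^\top-M^\star\|_F^2=O\big(\epsilon\beta^2r^2\sigma_1^2+\epsilon^2r\nu^2\log^2d\big).$$

- **A direct landscape argument.** One projection and three tests replace the primal-dual theorem and the reduction to it.
- **One property of the weights.** We only use that the nonnegative matrix $W$ is close to the all-ones matrix in spectral norm. GCC's graph-Laplacian estimates and row-sum bounds are not needed.
- **A smaller noise term.** GCC's factor $\epsilon\log d$ is replaced by its square.

We quote two results: the guarantee of the algorithm that produces $W$, and the matrix Bernstein inequality. GCC use both, and neither concerns local minima.

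### 1.2 Technical Overview

**The Constraints.** Without constraints, one tests the gradient and Hessian along the direction from $Z$ to the nearest ground-truth factor $Z^\star$. At a constrained minimum, a second-order test needs a direction tangent to the active constraints, and $Z^\star-Z$ need not be tangent.

**An Intermediate Point.** Let $Z^\flat$ be the projection of $Z$ onto the convex hull of the rotations of $Z^\star$. Then $Z-Z^\flat$ and $Z^\star-Z^\flat$ have orthogonal column spaces, so most cross terms vanish. Also, the columns of $Z^\star-Z^\flat$ lie in the incoherent column space of $Z^\star$. This direction can therefore be made tangent at little cost.

**Three Tests.** Moving toward $Z^\flat$ shows that $ZZ^\top$ is close to $Z^\flat Z^{\flat\top}$. Moving toward $Z^\star$ shows that $Z(Z^\star-Z^\flat)^\top$ is small. A second-order move along the tangent part of $Z^\star-Z^\flat$ bounds the remaining error.

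### 1.3 Related Work

**Non-Convex Landscapes.** Stacking the factors, aligning $Z^\star$ with $Z$ and testing along their difference are standard devices (Park et al., 2017; Ge et al., 2017). So is the block identity (5) below; see McRae (2026, Eq. (24)). Lemma 3 is a variant of the usual Procrustes alignment, with contractions in place of orthogonal matrices. We know of no earlier use of this variant in a landscape proof.

The recent guarantees of McRae and Zhang (2026) and McRae (2026) concern unconstrained problems, under isometry assumptions that fail for matrix completion. Constraints need their own argument: Zhang (2025) shows that nonnegativity constraints create spurious local minima for arbitrarily small isometry constants.

**Semi-Random Model.** Cheng and Ge (2018) introduced the reweighting and analyzed exact observations, with a penalty in place of hard constraints. Inequality (3) below is a form of their Lemma 4.3; see also Bhojanapalli and Jain (2014) and Chen and Li (2019). We include its short proof. The general formulation, its two conditions, and the use of matrix Bernstein for the weighted gradient are due to GCC. Theirs is the only earlier proof of the theorem that we know.

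## 2 PRELIMINARIES

### 2.1 Notation

From now on $\|\cdot\|$ is the Frobenius norm (the Euclidean norm for vectors), and $\|\cdot\|_2$ is the spectral norm. The $i$-th row of $Z$ is $Z_i$, and $J$ is the all-ones matrix. We put $\langle P,Q\rangle_W=\sum_{ij}W_{ij}P_{ij}Q_{ij}$ and $\|P\|_W^2=\langle P,P\rangle_W$. For a symmetric matrix $S$ of order $d_1+d_2$, its upper right $d_1\times d_2$ block is $S_{12}$, so $\|S_{12}\|\le\|S\|/\sqrt2$.

### 2.2 Low-Rank Matrix Completion

Let $M^\star=\widetilde U\Sigma\widetilde V^\top$ be a compact SVD. We assume *$\beta$-incoherence*: the squared row norms of $\widetilde U$ and $\widetilde V$ are at most $\beta r/d_1$ and $\beta r/d_2$, respectively.

Let $\alpha_k=\sqrt{\beta r\sigma_1/d_k}$ for $k=1,2$. Put $a_i=\alpha_1$ for $i\le d_1$ and $a_i=\alpha_2$ for $i>d_1$. As in GCC, Section 2.2, the feasible set and the ground-truth factor are

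$$
\mathcal C=\{Z\in\mathbb R^{(d_1+d_2)\times r}:\|Z_i\|\le a_i\text{ for all }i\},
\qquad Z^\star=\binom{\widetilde U}{\widetilde V}\Sigma^{1/2}\in\mathcal C .
$$

### 2.3 Semi-Random Matrix Completion

Each index enters $\Omega$ independently with probability $p$. An adversary who sees this sample and $M^\star$ then adds further indices. The noise is drawn afterwards.

Call a nonnegative matrix $W$ supported on $\Omega$ *$\epsilon$-accurate* if

$$\|W-J\|_2\le\epsilon\sqrt{d_1d_2}.\tag{2}$$

The $\epsilon$-spectrally similar weights used by GCC are $3\epsilon$-accurate (Cheng and Ge, 2018, Lemma 3.6).

**Fact 1 (Cheng and Ge, 2018, Corollary 3.4).** *For $\epsilon\in(0,1)$, there is $p_0=O(\log d/(\epsilon^2\min(d_1,d_2)))$ such that, if $p\ge p_0$, their preprocessing algorithm computes $\epsilon$-accurate weights from $\Omega$ with high probability.*

For $d_1\asymp d_2$, this is the accuracy $O(\sqrt{\log d/(pd)})$ quoted by GCC. Our theorems are stated in terms of $\epsilon$ and apply to every shape.

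### 2.4 Regularity Conditions on Loss Functions

**Condition 1 (Curvature).** *There are $0<\mu\le L$ such that, for $(i,j)\in\Omega$ and $|x|,|y|\le\alpha_1\alpha_2$,*

$$\frac\mu2(x-y)^2\le\mathcal F_{ij}(x)-\mathcal F_{ij}(y)-\mathcal F'_{ij}(y)(x-y)\le\frac L2(x-y)^2 .$$

**Condition 2 (Gradient Noise).** *Given $\Omega$ and $W$, the variables $g_{ij}=\mathcal F_{ij}'(M^\star_{ij})$ are independent and centered, and $\mathbb E\exp(|g_{ij}|/\kappa)\le2$ for some $\kappa=O(\nu/d)$.*

Condition 1 is GCC's first condition applied to matrices with a single nonzero entry. Condition 2 is their second, with their convention that the sub-exponential norm is of the order of the standard deviation.

## 3 OUR RESULTS

Fix $\epsilon$-accurate weights $W$, and define

$$m=\frac{L+\mu}2,\qquad \zeta=9\sqrt\epsilon\,\beta r\sigma_1+\frac{\sqrt{2r}}m\|\nabla\mathcal F_W(M^\star)\|_2 .$$

We will show that every local minimum has error $O(\zeta)$.

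### 3.1 Weighted Regularity Conditions

Call a $d_1\times d_2$ matrix *tame* if it equals $P_1P_2^\top$, where $P_k$ has at most $2r$ columns and rows of norm at most $3\alpha_k$. Examples are $UV^\top-M^\star$ for $Z\in\mathcal C$, and $(Z'Z''^\top+Z''Z'^\top)_{12}$ for $Z',Z''\in2\mathcal C$. We apply the next lemma only to these.

**Lemma 1 (Removing the Weights).** *For tame $P$ and $Q$,*

$$|\langle P,Q\rangle_W-\langle P,Q\rangle|\le\zeta^2.\tag{3}$$

*Suppose also that Condition 1 holds with $m=1$ and $L/\mu\le18/17$. Then for $Z\in\mathcal C$ and $E=UV^\top-M^\star$,*

$$|\langle\nabla\mathcal F_W(UV^\top)-E,P\rangle|\le\tfrac1{35}\|E\|\|P\|+2\zeta(\|E\|+\|P\|+\zeta).\tag{4}$$

*Proof.* The entrywise product $P\circ Q$ has a factorization whose rows $(P_k)_i\otimes(Q_k)_i$ have norm at most $9\alpha_k^2$. Its nuclear norm is therefore at most $81\alpha_1^2\alpha_2^2\sqrt{d_1d_2}$. By (2), $|\langle W-J,P\circ Q\rangle|\le81\epsilon\beta^2r^2\sigma_1^2\le\zeta^2$, which is (3).

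For (4), note that $[\mu,L]\subseteq[1-\frac1{35},1+\frac1{35}]$. Adding Condition 1 for $(x,y)$ and $(y,x)$ shows that the difference quotients of $\mathcal F'_{ij}$ lie in this interval. Hence

$$\nabla\mathcal F_W(UV^\top)=\nabla\mathcal F_W(M^\star)+W\circ E+W\circ E',\qquad |E'_{ij}|\le|E_{ij}|/35 .$$

Pair each term with $P$. The first gives at most $\zeta\|P\|$ in absolute value, because $P$ has rank at most $2r$. The second is within $\zeta^2$ of $\langle E,P\rangle$. By Cauchy–Schwarz and (3), the third has absolute value at most $\frac1{35}\|E\|_W\|P\|_W\le\frac1{35}(\|E\|+\zeta)(\|P\|+\zeta)$. ∎

**Lemma 2 (Weighted Noise).** *Under Condition 2, with probability at least $1-d^{-10}$,*

$$\|\nabla\mathcal F_W(M^\star)\|_2^2=O\big(\nu^2(\epsilon^2\log^2d+d^{-1}\log d)\big).$$

*Proof.* We use matrix Bernstein (Tropp, 2012, Theorem 6.2). It states that if $B_s$ are independent centered symmetric matrices of order $q$, with $\mathbb EB_s^k\preceq\frac{k!}2u^{k-2}A_s^2$ for all $k\ge2$ and $\|\sum_sA_s^2\|_2\le v$, then

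$$\Pr\Big[\lambda_{\max}\Big(\sum_sB_s\Big)\ge t\Big]\le q\exp\Big(\frac{-t^2}{2v+2ut}\Big).$$

Take $B_{ij}=W_{ij}g_{ij}(e_ie_{d_1+j}^\top+e_{d_1+j}e_i^\top)$. The top eigenvalue of their sum is $\|\nabla\mathcal F_W(M^\star)\|_2$. Since $\mathbb E|g_{ij}|^k\le k!\kappa^k$,

$$\mathbb EB_{ij}^k\preceq k!(\kappa W_{ij})^k(e_ie_i^\top+e_{d_1+j}e_{d_1+j}^\top).$$

By (2), the entries of $W$ are at most $1+\epsilon d$, and its rows and columns have norm at most $\sqrt d+\epsilon d$. So $u=\kappa(1+\epsilon d)$ and $v=2\kappa^2(\sqrt d+\epsilon d)^2$ are valid choices. Take $t$ to be a large constant times $\sqrt{v\log d}+u\log d$. ∎

### 3.2 Projection onto the Convex Hull

The set $\mathcal K=\{Z^\star R:\|R\|_2\le1\}$ is a compact convex subset of $\mathcal C$.

**Lemma 3 (Orthogonal Splitting).** *Let $Z^\flat$ be the point of $\mathcal K$ nearest to $Z$. After multiplying $Z^\star$ on the right by a suitable orthogonal matrix, $Z^\flat=Z^\star R$ with $0\preceq R\preceq I$. Moreover, $Y=Z-Z^\flat$ and $D=Z^\star-Z^\flat$ satisfy*

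$$D^\top Y=0,\qquad Z^{\flat\top}Y\succeq0 .$$

*Proof.* The first claim is the polar decomposition. Let $\Phi=Z^{\star\top}Y$ have compact SVD $\sum_ks_ku_kv_k^\top$. Since $Z^\flat$ is the nearest point, $\langle\Phi,R\rangle\ge\langle\Phi,R'\rangle$ whenever $\|R'\|_2\le1$. Choosing $R'=\sum_ku_kv_k^\top$ gives $\sum_ks_ku_k^\top Rv_k\ge\sum_ks_k$, which forces $Rv_k=u_k$ for all $k$.

A matrix $0\preceq R\preceq I$ preserves the length only of vectors that it fixes, so $u_k=v_k$. Thus $Z^{\flat\top}Y=R\Phi=\Phi\succeq0$ and $D^\top Y=(I-R)\Phi=0$. ∎

### 3.3 Error Bounds for Semi-Random Matrix Completion

The core of the argument is deterministic. We have not optimized its constant.

**Theorem 2 (Local Minima).** *Suppose Condition 1 holds with $L/\mu\le18/17$, and $0.45m\le\gamma\le0.55m$. Then every local minimum $Z$ of $G$ on $\mathcal C$ satisfies $\|UV^\top-M^\star\|\le10^6\zeta$.*

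*Proof.* Take $R,Y,D$ from Lemma 3. Write $X=ZZ^\top$, $X^\flat=Z^\flat Z^{\flat\top}$ and $X^\star=Z^\star Z^{\star\top}$. Split the error as $X-X^\star=N-H$, where

$$N=X-X^\flat,\qquad H=X^\star-X^\flat,\qquad n=\|N\|,\qquad h=\|H\|.$$

With $T=Z^\flat D^\top=Z^\star R(I-R)Z^{\star\top}\succeq0$, we have $H=2T+DD^\top$ and $TY=HY=0$.

Divide $G$ by $m$, so that $m=1$. Next, replacing $M^\star,Z,\mathcal F_{ij}(x)$ by $sM^\star,\sqrt sZ,s^2\mathcal F_{ij}(x/s)$ preserves the hypotheses, and multiplies $h$, $\zeta$ and the error by $s$. So we may assume

$$\max\{h,10^6\zeta\}=1 .$$

In particular, $\|DD^\top\|\le h\le1$. We will show that $n\le0.053$ and $h<1$.

**The derivative.** Let $\Theta=\operatorname{diag}(I_{d_1},-I_{d_2})$ and $[S,S']=\langle\Theta S\Theta,S'\rangle$. The regularizer in (1) equals $\frac\gamma4[X,X]$. For symmetric matrices,

$$4\langle S_{12},S'_{12}\rangle=\langle S,S'\rangle-[S,S'].\tag{5}$$

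For $Z'\in\mathcal C$ and $S=Z'Z'^\top-X$, Condition 1 gives

$$4\big(G(Z')-G(Z)\big)\le\ell(S)+2L\|S_{12}\|_W^2+\gamma[S,S],\tag{6}$$

where $\ell(S)=4\langle\nabla\mathcal F_W(UV^\top),S_{12}\rangle+2\gamma[X,S]$.

Since $Z^{\star\top}\Theta Z^\star=0$, we have $[H,H]=0$, and (5) gives $\|H_{12}\|=h/2$. So $E=UV^\top-M^\star$ satisfies

$$\|E\|\le\tfrac12+n/\sqrt2.\tag{7}$$

Put $\delta=2\gamma-1\in[-0.1,0.1]$ and $K=X^\star+\delta X^\flat$. Then $0\preceq K\preceq1.1X^\star$ and $K\Theta Z^\star=0$. Hence $[K,Z'Z''^\top]=0$ whenever $Z'$ or $Z''$ is one of $Z^\flat,D$. By (5),

$$\ell(S)=\langle N-H,S\rangle+[K,S]+\operatorname{err}(S),\tag{8}$$

where $\operatorname{err}(S)=\delta[N,S]+4\langle\nabla\mathcal F_W(UV^\top)-E,S_{12}\rangle$. If $S_{12}$ is tame, then (4), (7) and $\zeta\le10^{-6}$ give

$$|\operatorname{err}(S)|\le(0.041+0.16n)\|S\|+10^{-5}(1+n).\tag{9}$$

Here we used $\sqrt2/35<0.0405$ and $0.1+2/35<0.16$.

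**Test 1: move toward $Z^\flat$.** Let $A=ZY^\top+YZ^\top=N+YY^\top$. The segment from $Z$ to $Z^\flat$ is feasible, so (6) gives $\ell(A)\le0$. By Lemma 3,

$$\langle2N-A,A-N\rangle=\langle N-YY^\top,YY^\top\rangle=2\langle Z^{\flat\top}Y,Y^\top Y\rangle\ge0 .$$

The middle expression shows that $\|YY^\top\|\le n$ and $n\le\|A\|\le2n$. The left one shows that

$$\langle N,A\rangle\ge\tfrac13(2n^2+\|A\|^2)\ge0.94\,n\|A\| .$$

Also $\langle H,A\rangle=0$ and $[K,A]=2[K,YY^\top]\ge0$. So (8) and (9) give

$$0\ge\ell(A)\ge(0.78n-0.041)\|A\|-10^{-5}(1+n).$$

The right side is positive if $n>0.053$. Therefore

$$n\le0.053,\qquad\ell(A)\ge-0.0044,\qquad|\operatorname{err}(S)|\le0.05\|S\|+10^{-4}.\tag{10}$$

**Test 2: move toward $Z^\star$.** Let $B=ZD^\top+DZ^\top$ and $b=\|ZD^\top\|$. The segment from $Z$ to $Z^\star=Z+D-Y$ is feasible, so $\ell(B)\ge\ell(A)$. As $[K,B]=0$, (8) and (10) give

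$$\langle H,B\rangle\le0.103\|B\|+0.005 .$$

Now $ZD^\top=T+YD^\top$, and the matrices $T$, $YD^\top$, $DY^\top$ are pairwise orthogonal. Moreover,

$$4\|T\|^2\le2\langle H,T\rangle=\langle H,B\rangle,\qquad\|YD^\top\|^2\le\|YY^\top\|\|DD^\top\|\le n .$$

Hence $\|B\|^2\le\langle H,B\rangle+2n\le0.103\|B\|+0.111$, and $b^2\le\frac14\langle H,B\rangle+n$. It follows that

$$\|B\|\le0.39,\qquad\langle H,B\rangle\le0.046,\qquad b\le0.255.\tag{11}$$

**Test 3: move along the tangent part of $D$.** Define

$$\Delta=D-\Lambda Z,\qquad\Lambda=\operatorname{diag}(\lambda_i),\qquad\lambda_i=\langle Z_i,D_i\rangle/a_i^2 .$$

Since $Z,D\in\mathcal C$, we have $|\lambda_i|\le1$ and $\|\Delta_i\|\le\|D_i\|$. On a row with $\|Z_i\|=a_i$, we have $\langle Z_i,\Delta_i\rangle=0$ and

$$2\langle Z_i,Y_i\rangle=a_i^2-\|Z^\flat_i\|^2+\|Y_i\|^2\ge H_{ii}\ge\|D_i\|^2\ge\|\Delta_i\|^2 .$$

That row of $Z+t\Delta-t^2Y$ thus has squared norm at most $a_i^2+O(|t|^3)$. The other rows stay feasible for small $|t|$. So for a large enough $c$, the point $Z_t=(1-c|t|^3)(Z+t\Delta-t^2Y)$ lies in $\mathcal C$ for all small $t$ of either sign. It satisfies

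$$Z_tZ_t^\top-X=tQ+t^2(\Delta\Delta^\top-A)+O(|t|^3),\qquad Q=B-X\Lambda-\Lambda X .$$

Add (6) for $Z_t$ and $Z_{-t}$, divide by $2t^2$, and let $t\to0$. This gives

$$0\le\ell(\Delta\Delta^\top)-\ell(A)+2L\|Q_{12}\|_W^2+\gamma[Q,Q].$$

By (3) and (5), the last two terms total at most $\max\{\gamma,L-\gamma\}\|Q\|^2+2L\zeta^2$. With (10),

$$0\le\ell(\Delta\Delta^\top)+0.58\|Q\|^2+0.0045.\tag{12}$$

Next we bound the correction $\Lambda$. Let $\Pi$ be the orthogonal projector onto the column space of $Z^\star$, and let $\sigma=\|X^\star\|_2=2\sigma_1$. The matrix $\frac1{\sqrt2}\binom{\widetilde U}{\widetilde V}$ has orthonormal columns, so incoherence says that $\Pi_{ii}\le a_i^2/\sigma$. Since $\Pi D=D$,

$$\sigma\|\Pi\Lambda\|^2\le\sum_i\lambda_i^2a_i^2=\langle\Lambda,DZ^\top\rangle=\langle\Pi\Lambda,DZ^\top\rangle\le b\|\Pi\Lambda\| .$$

Thus $\|\Pi\Lambda\|\le b/\sigma$ and $\|\Lambda Z\|^2\le\sum_i\lambda_i^2a_i^2\le b^2/\sigma$. Both $H$ and $X^\flat$ lie between $0$ and $X^\star$ in the semidefinite order, so

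$$\|H\Lambda\|\le b,\qquad\|X\Lambda\|\le\|X^\flat\Lambda\|+\|N\Lambda\|\le b+n .$$

Using $\Delta\Delta^\top-DD^\top=\Lambda X\Lambda-DZ^\top\Lambda-\Lambda ZD^\top$ and (11), we get

$$\|\Delta\Delta^\top-DD^\top\|\le3b+n\le0.82,\qquad\|Q\|\le\|B\|+2(b+n)\le1.01 .$$

Finally, $\langle N,DD^\top\rangle=0$ because $D^\top Z=D^\top Z^\flat$, and $\langle H,DD^\top\rangle=h^2-\langle H,B\rangle$. The four terms of (8) therefore satisfy

$$
\begin{aligned}
\langle N,\Delta\Delta^\top\rangle&\le0.82\,n\le0.044,\\
-\langle H,\Delta\Delta^\top\rangle&\le-\langle H,DD^\top\rangle+2\langle H\Lambda,DZ^\top\rangle\le-h^2+0.046+2b^2\le-h^2+0.177,\\
[K,\Delta\Delta^\top]&=[K,\Lambda X\Lambda]\le1.1\,\sigma\|\Lambda Z\|^2\le1.1\,b^2\le0.072,\\
\operatorname{err}(\Delta\Delta^\top)&\le0.05\cdot1.82+10^{-4}\le0.092 .
\end{aligned}
$$

So $\ell(\Delta\Delta^\top)\le0.385-h^2$, and (12) gives

$$h^2\le0.385+0.58\cdot1.01^2+0.0045<0.99 .$$

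The normalization now forces $10^6\zeta=1$. By (7) and (10), $\|E\|<1=10^6\zeta$. ∎

**Theorem 3 (Semi-Random Error Bound).** *Let $M^\star$ be $\beta$-incoherent of rank $r$, and let $W$ be $\epsilon$-accurate. Suppose Conditions 1 and 2 hold with $L/\mu\le18/17$, and $0.45m\le\gamma\le0.55m$. With probability at least $1-d^{-10}$ over the noise, every local minimum of (1) on $\mathcal C$ satisfies*

$$\|UV^\top-M^\star\|^2=O\Big(\epsilon\beta^2r^2\sigma_1^2+\frac{r\nu^2}{\mu^2}\Big(\epsilon^2\log^2d+\frac{\log d}d\Big)\Big).$$

*In particular, if $p\ge(\log^3d)/d$ and $1/d\le\epsilon=O(\sqrt{\log d/(pd)})$, then with $\Gamma=\mu^{-2}$,*

$$\|UV^\top-M^\star\|^2\le\epsilon\cdot\max\{O(\beta^2r^2\sigma_1^2),\ O(\Gamma r\nu^2\log d)\}.\tag{13}$$

*Proof.* Insert Lemma 2 into Theorem 2 and use $m\ge\mu$. For (13), use $\epsilon\log d=O(1)$ and $1/d\le\epsilon$. ∎

**Remark 1.** Bound (13) contains Theorem 3 of GCC with its full range of parameters.

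- Their proof also works with $pd=\Omega(\log^3d)$ and $\epsilon d\ge1$.
- They require $L/\mu<18/17$ and $\mu-L/2\le\gamma<\min\{(22\mu-19L)/4,(3L-2\mu)/2\}$. With $\eta=(L-\mu)/(L+\mu)<1/35$, this gives
$$\frac{16}{35}\le\frac{1-3\eta}2\le\frac\gamma m<\min\Big\{\frac{3-41\eta}4,\frac{1+5\eta}2\Big\}\le\frac{28}{51},$$
so $\gamma/m\in[0.45,0.55]$.
- Their constant is $\Gamma=10/((10\mu-9L-\gamma-3c)c)$ with $c=(18\mu-17L)/12$. It is at least $120\mu^{-2}$, and unlike ours it diverges as $L/\mu\to18/17$.

The same comparison applies to their weighted parameters $\mu_W\le\mu$ and $L_W\ge L$, since Condition 1 also holds with these.

## 4 APPLICATIONS TO NOISY AND 1-BIT MATRIX COMPLETION

In this section $d_1\asymp d_2$ and $p\ge(\log^3d)/d$. The weights come from Fact 1 with $\epsilon=\Theta(\sqrt{\log d/(pd)})$, and $\gamma$ is as in Theorem 3.

**Corollary 1 (Noisy Observations).** *Suppose the $\xi_{ij}$ have sub-exponential norm $O(\nu/d)$. With high probability, every local minimum for the squared loss satisfies*

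$$\|UV^\top-M^\star\|^2=O\Big(\beta^2r^2\sigma_1^2\sqrt{\frac{\log d}{pd}}+\nu^2\,\frac{r\log^3d}{pd}\Big).$$

*Proof.* Apply Theorem 3 with $\mu=L=1$ and $g_{ij}=-\xi_{ij}$. ∎

For one-bit data, let $\tau=\nu/\sqrt{d_1d_2}$ and $\Pr[M_{ij}=1]=f(M^\star_{ij}/\tau)$. Define $d_1d_2\,\mathcal F_{ij}(x)$ to be $-\log f(x/\tau)$ if $M_{ij}=1$, and $-\log(1-f(x/\tau))$ otherwise. Put $\rho=\alpha_1\alpha_2/\tau$ and $s_\rho=\sup_{|x|\le\rho}|f'(x)|/(f(x)(1-f(x)))$.

**Corollary 2 (One-Bit Observations).** *Suppose that on $[-\rho,\rho]$ the second derivatives of $-\log f$ and $-\log(1-f)$ lie in $[\mu_\rho,L_\rho]$, where $\mu_\rho>0$ and $L_\rho/\mu_\rho\le18/17$. Then the bound of Corollary 1 holds with $\nu^2$ replaced by $\nu^2s_\rho^2/\mu_\rho^2$.*

*Proof.* Condition 1 holds with $\mu=\mu_\rho/\nu^2$ and $L=L_\rho/\nu^2$. The scores $g_{ij}$ are independent, centered and bounded by $s_\rho/(\nu\sqrt{d_1d_2})$. So Condition 2 holds with $s_\rho/\nu$ in place of $\nu$, and Theorem 3 applies. ∎

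**Remark 2.** GCC's one-bit corollary inherits the same restriction on the curvature ratio from their main theorem. We display the factor $\nu^2/\mu_\rho^2$, which does not appear in their statement. In both corollaries, their noise rate $r\sqrt{\log^3d/(pd)}$ becomes $r\log^3d/(pd)$, and the reweighting term is unchanged.
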